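# Continuous differentiability of the solution map for Casson fluids in function space: sharp exponents and dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the elliptic variational inequality of the second kind in $H_0^1(\Omega)$ with energy density $\frac12|\nabla v|^2+\alpha|\nabla v|+\frac{\beta}{1+\gamma}|\nabla v|^{1+\gamma}$, where $0<\gamma<1$. Its piecewise linear discretizations are known to have continuously differentiable solution maps. We determine when this property survives in function space. Let $\alpha\ge0$ and $\beta>0$ be constants, and let $\Omega\subset\mathbb R^d$ be a bounded domain, simply connected if $d=2$. Then the solution map is of class $C^1$ from $L^2(\Omega)$ to $H_0^1(\Omega)$ in exactly three cases: $d=1$; $d=2$, $\alpha>0$, $\gamma\le1/2$; and $d=2$, $\alpha=0$, $\gamma\le1/3$. The pipe flow of a Casson fluid is thus included as a borderline case, with no assumption on the rigid zone or on the regularity of $\partial\Omega$. For $d=2$, $\alpha>0$, and $\gamma>1/2$, even weak directional differentiability fails at some right-hand side in $L^2(\Omega)$. As an application, we obtain an adjoint calculus and a gradient method with strong subsequential convergence for the unregularized optimal control of Casson pipe flow.

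**Key words.** elliptic variational inequality of the second kind, Casson fluid, sensitivity analysis, total variation, weighted Sobolev space, optimal control

**AMS subject classifications.** 35J87, 49J40, 49K20, 49K40, 76A05

## 1. Introduction and problem statement

This paper is concerned with how smoothly the solution $y=S(u,\alpha,\beta)$ of

$$
y=\operatorname*{arg\,min}_{v\in H_0^1(\Omega)}\int_\Omega\Phi(x,\nabla v)\,\mathrm dx-\langle u,v\rangle,
\qquad
\Phi(x,\xi):=\frac12|\xi|^2+\alpha(x)|\xi|+\frac{\beta(x)}{1+\gamma}|\xi|^{1+\gamma},
\tag{V}
$$

depends on its data. We work in the following setting.

**Assumption 1.1** (setting and conventions).

1. $\Omega\subset\mathbb R^d$ is nonempty, bounded, open, and connected. If $d=2$, it is simply connected.
2. $\gamma\in(0,1)$ is fixed.
3. $u\in H^{-1}(\Omega)$, $\alpha\in\mathcal C_0$, and $\beta\in\mathcal C_+$, where $\mathcal C_0$ and $\mathcal C_+$ consist of the nonnegative and the strictly positive Lipschitz functions on $\overline\Omega$, respectively.
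4. $\|\cdot\|$ is the $L^2(\Omega)$-norm, $H_0^1(\Omega)$ is normed by $\|\nabla\cdot\|$, and $\|\cdot\|_{-1}$ is the dual norm. We write $P(\xi):=|\xi|^{\gamma-1}\xi$ with $P(0):=0$ and, in the plane, $\xi^\perp:=(-\xi_2,\xi_1)$.

Christof [5, Theorem 3.3] discovered that finite-dimensional problems with this structure have continuously differentiable solution maps, in spite of the kink of $\Phi$ at $\xi=0$. For constant coefficients, his theorem covers every piecewise linear discretization of (V), for all $d$, all $\gamma\in(0,1)$, and all $\alpha\ge0$. The principal application in [5] is the control of Casson fluids, which is treated after discretization. In [5, Remark 3.4, item 5], it is pointed out that the infinite-dimensional case is much harder and that no general Hilbert space theorem is to be expected. Whether the Casson model itself has a differentiable solution map is left unanswered.

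In function space, directional differentiability is governed by second-order epi-differentiability [8, 12], and the difficulty is to verify this property. When the nonsmooth term acts on the values of $v$, this has been done under structural assumptions in [7]; see also [11]. Differentiability caused by a power $|v|^{1+\gamma}$ is established in [4, section 4.3.3] and [6]. Less is known when the nonsmooth term acts on $\nabla v$. The analysis of the Bingham model in [4] requires assumptions on the unknown solution, and other works regularize [9] or discretize [10]. Linearizations of quasilinear equations in weighted Sobolev spaces go back at least to [2]. For (V), the weight blows up at a free boundary of unknown regularity, and density of convenient test functions in weighted spaces can fail [17]. We know of no earlier differentiability theorem for the planar problem (V) with $\alpha>0$ that holds at all $u\in L^2(\Omega)$.

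We prove the following classification.

**Theorem 1.2** (classification). *Under Assumption 1.1, let $\alpha\ge0$ and $\beta>0$ be constants. The map $S(\cdot,\alpha,\beta):L^2(\Omega)\to H_0^1(\Omega)$ is continuously Fréchet differentiable if and only if one of the following holds:*

1. *$d=1$;*
2. *$d=2$, $\alpha>0$, and $\gamma\le1/2$;*
3. *$d=2$, $\alpha=0$, and $\gamma\le1/3$.*

*If $d=2$, $\alpha>0$, and $\gamma>1/2$, then there are $u\in L^2(\Omega)$ and $h\in C_c^\infty(\Omega)$ such that the difference quotients of $S$ at $u$ in the direction $h$ have no weak limit.*

None of these thresholds is visible on a fixed mesh. The Casson exponent is $\gamma=1/2$, the largest one for which the effect found in [5] persists in the plane. Moreover, for $d=2$ and $1/3<\gamma\le1/2$, the nondifferentiable term is *necessary* for the smoothness of $S$: deleting $\alpha|\nabla v|$ makes the energy differentiable and destroys the $C^1$-property of the solution map.

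The paper is organized as follows.

Section 2 recalls the control problem for Casson fluids.

Section 3 proves the positive part of Theorem 1.2 in a stronger form, Theorem 3.5, which includes differentiation with respect to Lipschitz coefficients. The central observation is that the Jacobian determinant of $\log|\nabla y|$ and any function of finite linearized energy is locally integrable. We combine this with a truncation of stream functions.

Section 4 provides counterexamples in all remaining cases.

Section 5 applies the results to the control problem.

## 2. A model application

Let $d\in\{1,2\}$, $\gamma=1/2$, and $\beta=2\sqrt\alpha$ with a constant $\alpha>0$. Then (V) describes the steady flow of a Casson fluid between two plates or through a pipe with cross-section $\Omega$ [14]. Here $u$ is the pressure gradient, $y$ the axial velocity, and $\alpha$ the yield stress. The material is rigid on $\{\nabla y=0\}$.

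Fix $y_D\in L^2(\Omega)$, $\omega>0$, and a nonempty closed interval $I\subset\mathbb R$ contained in $(0,\infty)$. The control problem posed in [5, (2.2)] is

$$
\min_{(u,\alpha)\in U_{ad}}\mathcal J(u,\alpha):=\frac12\|S(u,\alpha,2\sqrt\alpha)-y_D\|^2+\frac\omega2\big(\|u\|^2+\alpha^2\big),
\qquad U_{ad}:=L^2(\Omega)\times I.
\tag{2.1}
$$

The controls are merely square integrable, which is why we ask for differentiability on all of $L^2(\Omega)$.

## 3. Stability and differentiability of the solution map

For a solution $y$ of (V), put $r:=|\nabla y|$, $\Omega_+:=\{r>0\}$, and $\Omega_0:=\{r=0\}$. On $\Omega_+$, let $n:=\nabla y/r$ and

$$
A:=D_\xi^2\Phi(\cdot,\nabla y)=(1+\gamma\beta r^{\gamma-1})\,n\otimes n+\Big(1+\beta r^{\gamma-1}+\frac\alpha r\Big)(\mathrm{Id}-n\otimes n).
$$

Since $A\ge\mathrm{Id}$, the set

$$
W:=\Big\{w\in H_0^1(\Omega)\ \Big|\ \nabla w=0\text{ a.e. in }\Omega_0,\ \int_{\Omega_+}A\nabla w\cdot\nabla w<\infty\Big\}
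$$

is a Hilbert space with the scalar product $\int_{\Omega_+}A\nabla w\cdot\nabla z$.

**Proposition 3.1** (multipliers and Lipschitz estimate). *Problem* (V) *has exactly one solution. A function $y\in H_0^1(\Omega)$ is this solution if and only if there is a measurable field $\lambda$ with*

$$
|\lambda|\le1,\qquad\lambda\cdot\nabla y=|\nabla y|,\qquad-\operatorname{div}\sigma=u,\qquad\sigma:=\nabla y+\beta P(\nabla y)+\alpha\lambda.
\tag{3.1}
$$

*We have $\|\nabla y\|\le\|u\|_{-1}$. If $\tilde y=S(\tilde u,\tilde\alpha,\tilde\beta)$, then*

$$
\|\nabla(\tilde y-y)\|\le\|\tilde u-u\|_{-1}+C(\Omega)(1+\|\tilde u\|_{-1})\big(\|\tilde\alpha-\alpha\|_\infty+\|\tilde\beta-\beta\|_\infty\big).
\tag{3.2}
$$

*Proof.* The energy is continuous and strongly convex, and (3.1) is the chain rule for its subdifferential. Testing with $y$ gives the bound on $\nabla y$. For (3.2), write

$$
\begin{aligned}
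\tilde\sigma-\sigma&=\mathcal M+(\tilde\alpha-\alpha)\tilde\lambda+(\tilde\beta-\beta)P(\nabla\tilde y),\\
\mathcal M&:=e+\beta\big(P(\nabla\tilde y)-P(\nabla y)\big)+\alpha(\tilde\lambda-\lambda),\qquad e:=\nabla\tilde y-\nabla y.
\end{aligned}
\tag{3.3}
$$

The monotonicity of $\partial|\cdot|$ and the inequality $DP(\xi)\ge\gamma|\xi|^{\gamma-1}\mathrm{Id}$ yield

$$
\mathcal M\cdot e\ge|e|^2+\gamma\beta\big(|\nabla y|+|\nabla\tilde y|\big)^{\gamma-1}|e|^2,
\tag{3.4}
$$

where the last term is read as zero if both gradients vanish. Testing (3.3) with $e$ proves (3.2). ∎

We will also need the upper bound

$$
|\mathcal M|\le C\big(1+\beta r^{\gamma-1}+\alpha r^{-1}\big)|e|\quad\text{on }\Omega_+.
\tag{3.5}
$$

Indeed, $|\tilde\lambda-\lambda|\le2|e|/r$. For the $P$-term, use the mean value theorem if $|e|\le r/2$ and the $\gamma$-Hölder continuity of $P$ otherwise.

The next estimate is related to the $H^2$-regularity theorem of Brezis [1] and to the estimates of Cianchi and Maz'ya [3] for equations of $p$-Laplace type. As in [3], it rests on a divergence identity. Because the eigenvalue ratio of $A$ is unbounded, we pair the stress with a second field whose eigenvalue ratio is bounded.

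**Proposition 3.2** (weighted second-order estimate). *Let $d=2$, let $\Omega'\Subset\Omega$ be open, and let $M\ge1$ be an upper bound for $\|u\|$, $\|\alpha\|_{C^{0,1}}$, $\|\beta\|_{C^{0,1}}$, and $1/\min\beta$. Then $r\in H^1(\Omega')$ and*

$$
\int_{\Omega'}|\nabla r|^2+\int_{\Omega'\cap\Omega_+}(1+r^{\gamma-1})\,A\nabla r\cdot\nabla r\le C(M,\gamma,\Omega',\Omega).
\tag{3.6}
$$

*Proof.* Extend and mollify the data to obtain smooth $u_\varepsilon,\alpha_\varepsilon,\beta_\varepsilon$ with the same bounds and $\alpha_\varepsilon\ge0$. For $0<\varepsilon<1$, put $\rho(\xi):=(\varepsilon^2+|\xi|^2)^{1/2}$ and

$$
\Phi_\varepsilon:=\tfrac12|\xi|^2+\alpha_\varepsilon\rho+\tfrac{\beta_\varepsilon}{1+\gamma}\rho^{1+\gamma}.
$$

The associated energies are uniformly strongly convex and converge uniformly on bounded sets. Hence their minimizers $y_\varepsilon$ converge to $y$ in $H_0^1(\Omega)$. The smooth integrand satisfies $\mathrm{Id}\le D_\xi^2\Phi_\varepsilon\le C_\varepsilon\mathrm{Id}$ and $|D_xD_\xi\Phi_\varepsilon|\le C(1+|\xi|)$, so $y_\varepsilon\in C^\infty(\Omega)$ by classical interior regularity [13].

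Evaluating at $\xi=\nabla y_\varepsilon$, define

$$
X:=D^2y_\varepsilon,\quad b:=1+\rho^{\gamma-1},\quad V:=b\nabla y_\varepsilon,\quad\sigma_\varepsilon:=D_\xi\Phi_\varepsilon,\quad A_\varepsilon:=D_\xi^2\Phi_\varepsilon.
$$

Then $DV=BX$ with a symmetric matrix $B$ satisfying $\gamma b\,\mathrm{Id}\le B\le b\,\mathrm{Id}$. Moreover, $D\sigma_\varepsilon=A_\varepsilon X+R$, where $A_\varepsilon\ge(\gamma/M)b\,\mathrm{Id}$ and $|R|+|\sigma_\varepsilon|\le C(1+|\nabla y_\varepsilon|)$. With $\mathcal E:=b\operatorname{tr}(XA_\varepsilon X)$, it follows that

$$
\operatorname{tr}(A_\varepsilon X\,DV)=\operatorname{tr}(B\,XA_\varepsilon X)\ge\gamma\mathcal E,\qquad|X|^2+|DV|^2\le C\mathcal E.
$$

Take $\chi\in C_c^\infty(\Omega;[0,1])$ with $\chi=1$ on $\Omega'$. Multiply the identity

$$
\operatorname{tr}(D\sigma_\varepsilon DV)=\operatorname{div}\sigma_\varepsilon\operatorname{div}V-\operatorname{div}\big(\sigma_\varepsilon\operatorname{div}V-(DV)\sigma_\varepsilon\big)
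$$

by $\chi^2$, integrate, and use $-\operatorname{div}\sigma_\varepsilon=u_\varepsilon$. This gives

$$
\gamma\int_\Omega\chi^2\mathcal E\le C\int_\Omega\big(1+|u_\varepsilon|+|\nabla y_\varepsilon|\big)\chi|DV|\le C\Big(\int_\Omega\chi^2\mathcal E\Big)^{1/2}.
$$

Thus $\int_{\Omega'}\mathcal E\le C$, and $D^2y_\varepsilon\rightharpoonup D^2y$ in $L^2(\Omega')$.

By Egorov's theorem, along a subsequence, $\Omega'\cap\Omega_+$ is exhausted up to a null set by sets on which $bA_\varepsilon$ converges uniformly to the bounded limit $(1+r^{\gamma-1})A$. Weak lower semicontinuity on these sets yields

$$
\int_{\Omega'\cap\Omega_+}(1+r^{\gamma-1})\operatorname{tr}(D^2y\,A\,D^2y)\le C.
$$

Since $\nabla r=D^2y\,n$ a.e. in $\Omega_+$ and $\nabla r=0$ a.e. in $\Omega_0$, we obtain (3.6). ∎

We will prove differentiability on the set

$$
\mathcal D:=\begin{cases}
L^2(\Omega)\times\mathcal C_0\times\mathcal C_+&\text{if }d=1,\text{ or if }d=2\text{ and }\gamma\le1/3,\\
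L^2(\Omega)\times\mathcal C_+\times\mathcal C_+&\text{if }d=2\text{ and }1/3<\gamma\le1/2.
\end{cases}
\tag{3.7}
$$

The restrictions on $\gamma$ enter only through the next lemma. From now on, $\eta(s):=\min(1,(s-1)_+)$.

**Lemma 3.3** (cutting off the rigid zone). *Let $d=2$, $\gamma\le1/2$, $(u,\alpha,\beta)\in\mathcal D$, and $w\in W$. There are numbers $\varepsilon_k>0$ and compactly supported functions $\zeta_k\in H^1(\Omega;[0,1])$ such that*

$$
\zeta_k=0\text{ on }\{r\le\varepsilon_k\},\qquad\zeta_k\to1\text{ a.e. on }\{\nabla w\ne0\},\qquad\int_\Omega|\nabla^\perp\zeta_k\cdot\nabla w|\to0.
$$

*Proof.* On $\Omega_+$, the definition of $\mathcal D$ implies

$$
r^2(1+r^{\gamma-1})\det A\ge r^2+\gamma\beta\big(\alpha r^{2\gamma-1}+\beta r^{3\gamma-1}\big)\ge c>0.
$$

For all $\xi,\xi'\in\mathbb R^2$, we have $|\xi^\perp\cdot\xi'|^2\det A\le(A\xi\cdot\xi)(A\xi'\cdot\xi')$. Consequently,

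$$
\frac{|\nabla^\perp r\cdot\nabla w|}{r}\le C\big((1+r^{\gamma-1})A\nabla r\cdot\nabla r\big)^{1/2}\big(A\nabla w\cdot\nabla w\big)^{1/2}.
\tag{3.8}
$$

By (3.6), the left-hand side is integrable over $\Omega'\cap\Omega_+$ for every $\Omega'\Subset\Omega$.

Choose $v_k\in C_c^\infty(\Omega)$ with $\|\nabla(v_k-w)\|\le k^{-2}$, so that $v_k\to w$ a.e. Set $\zeta_k:=\eta(k|v_k|)\,\eta(r/\varepsilon_k)$. Since $\nabla^\perp w\cdot\nabla w=0$,

$$
\int_\Omega|\nabla^\perp\zeta_k\cdot\nabla w|\le k\|\nabla(v_k-w)\|\,\|\nabla w\|+2\int_{\operatorname{supp}v_k\cap\{0<r<2\varepsilon_k\}}\frac{|\nabla^\perp r\cdot\nabla w|}{r}.
$$

We choose $\varepsilon_k\le1/k$ so small that the last integral is at most $1/k$. At almost every point with $\nabla w\ne0$, both $w$ and $r$ are nonzero, so $\zeta_k\to1$ there. ∎

Lemma 3.3 provides convergence in $L^1$ only, so it has to be paired with bounded functions. We produce these by adapting the argument that excludes vanishing in concentration-compactness [15].

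**Lemma 3.4** (truncation). *Let $d=2$, let $\psi\in H^1_{\rm loc}(\Omega)$, and let $\zeta\in H^1(\Omega;[0,1])$ have compact support. Suppose that $\int_\Omega(|\nabla\zeta|+\zeta|\nabla\psi|)\le M$, where $M>0$. For every $\varepsilon>0$, there are $\hat\psi\in H^1_{\rm loc}(\Omega)$ and a measurable set $G$ with*

$$
|\hat\psi|\le9M^2/\varepsilon,\qquad\nabla\hat\psi=\mathbf 1_G\nabla\psi,\qquad|\{\zeta=1\}\setminus G|\le\varepsilon.
$$

*Proof.* For $i\in\mathbb Z$, let $\theta_i(s):=(1-\operatorname{dist}(s,[i,i+1]))_+$ and $\mu_i:=|\{\zeta=1,\ i\le\psi\le i+1\}|$. The planar Sobolev inequality gives

$$
\sum_i\mu_i^{1/2}\le\sum_i\|\zeta\theta_i(\psi)\|\le\sum_i\int_\Omega|\nabla(\zeta\theta_i(\psi))|\le3M.
$$

Let $E$ be the union of the intervals $[i,i+1]$ with $\mu_i^{1/2}>\varepsilon/(3M)$. There are at most $9M^2/\varepsilon$ of them, and the remaining $\mu_i$ sum to at most $\varepsilon$. Take $\hat\psi:=\int_0^\psi\mathbf 1_E(s)\,\mathrm ds$ and $G:=\{\psi\in E\}$. ∎

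Put $\mathcal X:=L^2(\Omega)\times C^{0,1}(\overline\Omega)^2$ and $\mathcal Z:=H^{-1}(\Omega)\times C(\overline\Omega)^2$. The embedding $\mathcal X\hookrightarrow\mathcal Z$ is compact.

**Theorem 3.5** (continuous differentiability in function space). *In the cases listed in* (3.7), *the map $S:\mathcal D\subset\mathcal X\to H_0^1(\Omega)$ is continuously Fréchet differentiable, with increments restricted to $\mathcal D$ at boundary points. The derivative $\delta=S'(u,\alpha,\beta)(h,a,b)$ is the unique solution of*

$$
\delta\in W,\qquad\int_{\Omega_+}A\nabla\delta\cdot\nabla w=\langle h,w\rangle-\int_{\Omega_+}(a+br^\gamma)\,n\cdot\nabla w\quad\forall w\in W.
\tag{3.9}
$$

*Moreover, $S'(\pi_j)\to S'(\pi)$ in operator norm whenever $\pi_j,\pi\in\mathcal D$, the sequence $\{\pi_j\}$ is bounded in $\mathcal X$, and $\pi_j\to\pi$ in $\mathcal Z$.*

*Proof.* By the Riesz theorem, (3.9) defines a bounded linear operator $L(\pi):\mathcal Z\to H_0^1(\Omega)$ for each $\pi=(u,\alpha,\beta)\in\mathcal D$.

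Let $\pi_j$ and $\pi$ be as in the last assertion. Suppose that $0<t_j\to0$, that $q_j=(h_j,a_j,b_j)\to q=(h,a,b)$ in $\mathcal Z$, and that $\pi_j+t_jq_j\in\mathcal D$. In Steps 1–3, we show that

$$
z_j:=\frac{S(\pi_j+t_jq_j)-S(\pi_j)}{t_j}\to L(\pi)q\quad\text{in }H_0^1(\Omega).
\tag{3.10}
$$

Since the limit is prescribed, we may pass to subsequences.

*Step 1 (a priori information).* Write $y=S(\pi)$, $y_j=S(\pi_j)$, $\tilde y_j=S(\pi_j+t_jq_j)$, and $r_j=|\nabla y_j|$. By (3.2), $y_j$ and $\tilde y_j$ converge to $y$ in $H_0^1(\Omega)$, and $\{z_j\}$ is bounded. We may assume that $z_j\rightharpoonup z$ and that $\nabla y_j,\nabla\tilde y_j\to\nabla y$ a.e.

Choose $H_j\to H$ in $L^2$ with $h_j=-\operatorname{div}H_j$. Let $m_j:=\mathcal M_j/t_j$, where $\mathcal M_j$ is the field in (3.3) for the pair $y_j,\tilde y_j$, and put

$$
F_j:=H_j-b_jP(\nabla\tilde y_j)-a_j\tilde\lambda_j.
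$$

The first two summands converge in $L^2(\Omega)$, and the third is bounded in $L^\infty(\Omega)$. Moreover, $F_j\to F:=H-(a+br^\gamma)n$ in $L^2(\Omega_+)$. By (3.1) and (3.3),

$$
\operatorname{div}(m_j-F_j)=0,\qquad\int_\Omega m_j\cdot\nabla z_j=\int_\Omega F_j\cdot\nabla z_j\le C_0.
\tag{3.11}
$$

From (3.4) and the Cauchy–Schwarz inequality, we obtain

$$
\Big(\int_{\Omega_0}|\nabla z_j|\Big)^2\le C\int_{\Omega_0}\big(|\nabla y_j|+|\nabla\tilde y_j|\big)^{1-\gamma}\to0.
\tag{3.12}
$$

Call a measurable set $K\subset\Omega_+$ *good* if it is relatively compact in $\Omega$, if $r$ and $1/r$ are bounded on $K$, and if $\nabla y_j$ and $\nabla\tilde y_j$ converge uniformly on $K$. Finite unions of good sets are good. By Egorov's theorem, good sets exhaust $\Omega_+$ up to a null set. On a good set and for large $j$, the fundamental theorem of calculus gives $m_j=A_j\nabla z_j$ with $A_j\to A$ uniformly. Hence

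$$
\|m_j-A\nabla z_j\|_{L^2(K)}\to0,\qquad\limsup_j\int_KA\nabla z_j\cdot\nabla z_j\le C_0.
\tag{3.13}
$$

Together, (3.12) and (3.13) show that $z\in W$. This step has not used the restrictions in (3.7).

*Step 2 (the limit equation).* Set $\tau_j:=m_j-F_j$ and, on $\Omega_+$, $\tau:=A\nabla z-F$. By (3.5) and (3.13), the divergence-free fields $\tau_j$ have the following properties.

- (a) For each $\kappa>0$, the sequence $\mathbf 1_{\{r_j\ge\kappa\}}\tau_j$ is bounded in $L^2(\Omega)$.
- (b) On each good set $K$, we have $\tau_j\rightharpoonup\tau$ in $L^2(K)$ and $\limsup_j\|A^{-1/2}\tau_j\|_{L^2(K)}\le C_1$, with $C_1$ independent of $K$.

Fix $w\in W$. We claim that

$$
\int_{\Omega_+}\tau\cdot\nabla w=0.
\tag{3.14}
$$

The integral exists because $z\in W$. If $d=1$, then each $\tau_j$ is constant. Thus $\tau$ is constant on $\Omega_+$, and (3.14) follows from $\int_{\Omega_+}w'=\int_\Omega w'=0$.

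Let $d=2$. As $\Omega$ is simply connected, $\tau_j=\nabla^\perp\psi_j$ for some $\psi_j\in H^1_{\rm loc}(\Omega)$. Fix a nonempty good set $K$ and $\varepsilon>0$. Choose $\chi\in C_c^\infty(\Omega;[0,1])$ with $\chi=1$ on $K$, and let $\kappa:=\frac13\inf_Kr$. For large $j$, the function $\chi\,\eta(r_j/\kappa)$ equals one on $K$. By (a) and Proposition 3.2, this function and $\psi_j$ satisfy the hypothesis of Lemma 3.4 with $M$ independent of $j$. We obtain $\hat\psi_j$, $G_j$, and a number $R$ independent of $j$ with

$$
|\hat\psi_j|\le R,\qquad\nabla^\perp\hat\psi_j=\mathbf 1_{G_j}\tau_j,\qquad|K\setminus G_j|\le\varepsilon.
$$

Take $\zeta_k$ and $\varepsilon_k$ from Lemma 3.3, and put $\zeta_{k,j}:=\zeta_k\,\eta(4r_j/\varepsilon_k)$. For fixed $k$ and large $j$, we have $\zeta_{k,j}=\zeta_k$ on $K$. Therefore

$$
\int_K\zeta_k\tau_j\cdot\nabla w=\int_{G_j}\zeta_{k,j}\tau_j\cdot\nabla w+\int_{K\setminus G_j}\zeta_k\tau_j\cdot\nabla w-\int_{G_j\setminus K}\zeta_{k,j}\tau_j\cdot\nabla w=:T_1+T_2-T_3.
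$$

Since $\zeta_{k,j}\hat\psi_j\in H_0^1(\Omega)$, we have $\int_\Omega\nabla^\perp(\zeta_{k,j}\hat\psi_j)\cdot\nabla w=0$. It follows that

$$
|T_1|\le R\int_\Omega|\nabla^\perp\zeta_k\cdot\nabla w|+\frac{4R}{\varepsilon_k}\|\nabla r_j\|_{L^2(\operatorname{supp}\zeta_k)}\|\nabla w\|_{L^2(\{r>\varepsilon_k,\ r_j\le\varepsilon_k/2\})}.
$$

The last term tends to zero as $j\to\infty$, by Proposition 3.2 and because $r_j\to r$ in measure.

By (b), $|T_2|\le C_K\,\vartheta(\varepsilon)$, where $\vartheta(\varepsilon):=\sup_{|E|\le\varepsilon}\|\nabla w\|_{L^2(E)}$ and $C_K$ is independent of $j$, $k$, and $\varepsilon$.

For every good set $K'\supset K$,

$$
|T_3|\le\|A^{-1/2}\tau_j\|_{L^2(K')}\|A^{1/2}\nabla w\|_{L^2(\Omega_+\setminus K)}+\|\zeta_{k,j}\tau_j\|\,\|\nabla w\|_{L^2(\Omega_+\setminus K')}.
$$

By (a), $\|\zeta_{k,j}\tau_j\|$ is bounded in $j$. We let $j\to\infty$ and then let $K'$ exhaust $\Omega_+$. The three estimates give

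$$
\Big|\int_K\zeta_k\tau\cdot\nabla w\Big|\le R\int_\Omega|\nabla^\perp\zeta_k\cdot\nabla w|+C_K\vartheta(\varepsilon)+C_1\|A^{1/2}\nabla w\|_{L^2(\Omega_+\setminus K)}.
$$

The number $R$ does not depend on $k$. Let first $k\to\infty$, then $\varepsilon\to0$, and finally let $K$ exhaust $\Omega_+$. This proves (3.14), which says that $z=L(\pi)q$.

*Step 3 (strong convergence).* By (3.12) and the decomposition of $F_j$, we have $\int_{\Omega_0}F_j\cdot\nabla z_j\to0$. Hence (3.11) and (3.14) imply

$$
\int_\Omega m_j\cdot\nabla z_j\to\int_{\Omega_+}F\cdot\nabla z=\int_{\Omega_+}A\nabla z\cdot\nabla z.
$$

The function $m_j\cdot\nabla z_j-|\nabla z_j|^2$ is nonnegative by (3.4). Restricting it to good sets and using (3.13), we find

$$
\liminf_j\int_\Omega\big(m_j\cdot\nabla z_j-|\nabla z_j|^2\big)\ge\int_{\Omega_+}(A-\mathrm{Id})\nabla z\cdot\nabla z.
$$

Thus $\limsup_j\|\nabla z_j\|\le\|\nabla z\|$, and (3.10) follows.

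*Step 4 (the derivative and its continuity).* Every sequence of unit vectors in $\mathcal X$ has a subsequence that converges in $\mathcal Z$. Therefore (3.10) with $\pi_j=\pi$ proves Fréchet differentiability, with $S'(\pi)=L(\pi)$.

Suppose that $L(\pi_j)\not\to L(\pi)$ in operator norm. Along a subsequence, there are then bounded $q_j=(h_j,a_j,b_j)\in\mathcal X$ for which $(L(\pi_j)-L(\pi))q_j$ stays away from zero. We may assume that $a_j,b_j\ge0$, because every element of $\mathcal X$ is a difference of two such vectors of comparable norm. We may also assume that $q_j\to q$ in $\mathcal Z$.

By differentiability at $\pi_j$, we can choose $t_j\in(0,1/j)$ such that the quotient $z_j$ in (3.10) satisfies $\|\nabla(z_j-L(\pi_j)q_j)\|\le1/j$. Then both $L(\pi_j)q_j$ and $L(\pi)q_j$ converge to $L(\pi)q$, a contradiction. ∎

## 4. Counterexamples in the remaining cases

In this section, $\alpha\ge0$ and $\beta>0$ are constants, and we write $S(u)$ for $S(u,\alpha,\beta)$. Problem (V) is invariant under translations and under the dilation $(\Omega,y,u)\mapsto(c\Omega,\ cy(\cdot/c),\ c^{-1}u(\cdot/c))$. We may therefore assume that $\Omega$ contains the ball $B_{13}(0)$.

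### 4.1. Estimates for difference quotients

Let $y=S(u)$, with stress $\sigma$ as in (3.1). For $t>0$, define

$$
z_t(h):=\frac{S(u+th)-S(u)}t,\qquad\Delta_t(z):=\frac1{t^2}\int_\Omega\big(\Phi(\nabla y+t\nabla z)-\Phi(\nabla y)-t\sigma\cdot\nabla z\big).
$$

Each of the three summands of $\Phi$ makes a nonnegative contribution to this integrand. For $\ell\in H^{-1}(\Omega)$, the function $z_t(\ell)$ minimizes $\Delta_t-\ell$. Together with (3.2), this gives

$$
\|\nabla z_t(\ell)\|\le\|\ell\|_{-1},\qquad\Delta_t(z_t(\ell))\le\|\ell\|_{-1}^2,\qquad\ell(z_t(\ell))\ge\ell(w)-\Delta_t(w)\quad\forall w\in H_0^1(\Omega),
\tag{4.1}
$$

and

$$
|\ell(z_t(h))-\ell(z_t(\ell))|\le\|\ell\|_{-1}\|h-\ell\|_{-1}.
\tag{4.2}
$$

For $1\le p\le2$ and $\xi\ne0$, the concavity of $s\mapsto s^{p/2}$ yields

$$
\tfrac1p|\xi+e|^p-\tfrac1p|\xi|^p-|\xi|^{p-2}\xi\cdot e\le\tfrac12|\xi|^{p-2}|e|^2.
\tag{4.3}
$$

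**Lemma 4.1** (a criterion for failure of $C^1$-regularity). *Let $u_\varepsilon\to u$ in $L^2(\Omega)$, and let $\ell\in H^{-1}(\Omega)$. Assume the following.*

1. *For each $\varepsilon$, $\ell$ annihilates all $z\in H_0^1(\Omega)$ with $\nabla z=0$ a.e. on $\{\nabla S(u_\varepsilon)=0\}$.*
2. *For $y=S(u)$, there is $w\in H_0^1(\Omega)$ with $\ell(w)>0$, $\nabla w=0$ a.e. on $\Omega_0$, and $\int_{\Omega_+}(1+\beta r^{\gamma-1}+\alpha/r)|\nabla w|^2<\infty$.*

*Then $S:L^2(\Omega)\to H_0^1(\Omega)$ is not of class $C^1$.*

*Proof.* By (4.3), $\Delta_t(sw)\le Cs^2$ for all $s,t>0$. Taking $s$ small in (4.1), we obtain $\inf_t\ell(z_t(\ell))>0$. By (4.2) and density, $\inf_t\ell(z_t(h))>0$ for some $h\in L^2(\Omega)$. If $S$ were of class $C^1$, we would have $\ell(S'(u)h)>0$. On the other hand, the argument for (3.12) shows that the gradient of $S'(u_\varepsilon)h$ vanishes on $\{\nabla S(u_\varepsilon)=0\}$. Hence $\ell(S'(u_\varepsilon)h)=0$ for all $\varepsilon$, which contradicts continuity. ∎

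### 4.2. The planar case

Let $d=2$ and $s(x):=4-\operatorname{dist}(x,[-4,4]\times\{4\})$. Then $\{s\ge-3\}\subset B_{13}(0)$. On $\{|s|<3\}$, the function $s$ has bounded second derivatives, satisfies $|\nabla s|=1$, and has level curves of bounded length. On $(-4,4)\times(-3,3)$, it equals $x_2$.

Fix $\chi\in C_c^\infty((-2,2);[0,1])$ with $\chi=1$ on $[-3/2,3/2]$. For a profile $g\ge0$ with $g^\gamma\in H^1(-2,2)$, set

$$
Y_g(x):=\int_{-\infty}^{s(x)}\chi^{1/\gamma}g,\qquad\Sigma_g:=\Big((\chi^{1/\gamma}g)(s)+\beta(\chi g^\gamma)(s)+\alpha\chi(3s/4)\Big)\nabla s.
$$

The field $\Sigma_g$ belongs to $H^1(\Omega)^2$ and depends continuously on $g^\gamma\in H^1(-2,2)$. By (3.1), $Y_g=S(-\operatorname{div}\Sigma_g)$.

We also fix a nonzero $\varphi\in C_c^\infty((-1,1);[0,1])$ and define $\ell\in H^{-1}(\Omega)$ by

$$
\ell(z):=\int_{-1}^1\varphi'(x_1)\,z(x_1,0)\,\mathrm dx_1.
$$

**Proposition 4.2** (no yield stress). *If $d=2$, $\alpha=0$, and $\gamma>1/3$, then $S:L^2(\Omega)\to H_0^1(\Omega)$ is not of class $C^1$.*

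*Proof.* Choose $\mu$ with $1/(2\gamma)<\mu<1/(1-\gamma)$, and let $g_\varepsilon(s):=(|s|-\varepsilon)_+^\mu$. Since $\mu\gamma>1/2$, we have $g_\varepsilon^\gamma\to g_0^\gamma$ in $H^1(-2,2)$. The right-hand sides $u_\varepsilon:=-\operatorname{div}\Sigma_{g_\varepsilon}$ thus converge to $u_0$ in $L^2(\Omega)$.

For small $\varepsilon>0$, the gradient of $Y_{g_\varepsilon}$ vanishes on $(-4,4)\times(-\varepsilon,\varepsilon)$, and $\ell$ annihilates all functions that are constant there. This is the first condition of Lemma 4.1. The second holds for $w(x):=\varphi'(x_1)\chi(3x_2/2)$, because $r=|x_2|^\mu$ on the support of $w$ and $\mu(1-\gamma)<1$. ∎

The next construction uses a sequence of thin, weakly sheared layers. Each layer offers almost no resistance to very small perturbations, but becomes stiff when a perturbation reverses its shear. Alternating behavior along a sequence of scales is familiar from Shapiro's nondifferentiable metric projection [16]. The task here is to realize it with a right-hand side in $L^2(\Omega)$.

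**Theorem 4.3** (failure of directional differentiability). *If $d=2$, $\alpha>0$, and $\gamma>1/2$, then there are $u\in L^2(\Omega)$ and $h\in C_c^\infty(\Omega)$ such that $z_t(h)$ has no weak limit in $H_0^1(\Omega)$ as $t\searrow0$.*

*Proof. Step 1 (the state).* Choose exponents with

$$
\tfrac12<\nu<\gamma,\qquad\tfrac1{2\nu}<\mu<1,\qquad0<\kappa<\gamma-\nu.
$$

For $k\ge1$, let $J_k:=[2^{-k},2^{1-k}]$, and let $\chi_k\in C_c^\infty(\operatorname{int}J_k;[0,1])$ equal one on the middle third of $J_k$. Fix $b\in C_c^\infty(-4,4)$ with $b(x_1)=x_1$ on $[-2,2]$, and put $b_k(x):=b(x_1)\chi_k(x_2)$. For $\varrho_k\in(0,1)$, write

$$
\theta_k:=\varrho_k^{\nu/2},\qquad a_k:=\theta_k\varrho_k,\qquad H_k:=\varrho_k^{1-\kappa},\qquad a_0:=1/6.
$$

We select the $\varrho_k$ successively so small that

$$
\varrho_k\le\Big(\frac{2^{-k}}{12}\Big)^\mu,\quad\theta_k\sup\big(|\nabla b_k|+|D^2b_k|\big)\le\frac12,\quad\varrho_k^{\gamma-\nu-\kappa}\le2^{-k},\quad H_k\le2^{-k}a_{k-1}.
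\tag{4.4}
$$

In particular, the sequence $\{a_k\}$ decreases.

Let $I_k$ be the closed interval of length $H_k$ concentric with $J_k$, and let $m$ be the distance function to $\{0\}\cup\bigcup_kI_k$. Define

$$
g:=\max(\varrho_k,m^\mu)\ \text{ on }J_k,\qquad g:=m^\mu\ \text{ on }[-2,0]\cup[1,2].
$$

At the endpoints of $J_k$, we have $m\ge2^{-k}/12$, so $g$ is well defined and continuous. The lengths of the components of $\{m>0\}\cap(-2,2)$ decay geometrically. Hence

$$
\int_{\{m>0\}\cap(-2,2)}m^{-\vartheta}<\infty\qquad\text{for every }\vartheta<1.
\tag{4.5}
$$

The function $g^\nu$ is locally Lipschitz away from zero, and $|(g^\nu)'|\le m^{\mu\nu-1}\mathbf 1_{\{m>0\}}$. Since $\mu\nu>1/2$, it follows that $g^\nu\in H^1(-2,2)$. Then also $g^\gamma\in H^1(-2,2)$. Our state is the compactly supported Lipschitz function

$$
y:=Y_g+\sum_{k\ge1}a_kb_k.
$$

On the layer $Q_k:=(-2,2)\times I_k$, it satisfies $\nabla y=(a_k,\varrho_k)=a_k(1,1/\theta_k)$.

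*Step 2 (the right-hand side).* On $R_k:=(-4,4)\times J_k$, with $g=g(x_2)\ge\varrho_k$, condition (4.4) gives

$$
g/2\le r\le2g,\qquad|n_1|\le Ca_k/g\le Cg^{\nu/2},\qquad|D^2y-g'\,e_2\otimes e_2|\le g.
$$

Using $\operatorname{div}n=r^{-1}D^2y\,n^\perp\cdot n^\perp$ and $\nu<\gamma$, we obtain

$$
|\operatorname{div}D\Phi(\nabla y)|\le C\big(1+g^{\nu-1}|g'|+g^{\gamma-1}|g'|\big)\le C\big(1+|(g^\nu)'|\big)
\tag{4.6}
$$

on $R_k$, with $C$ independent of $k$.

Set $\sigma:=D\Phi(\nabla y)$ on $\bigcup_kR_k$ and $\sigma:=\Sigma_g$ elsewhere. Then $\sigma-\Sigma_g$ is a sum of uniformly bounded Lipschitz fields, the $k$th of which has compact support in the interior of $R_k$. This series converges in $L^2(\Omega)^2$. By (4.6) and $\Sigma_g\in H^1(\Omega)^2$, the series of divergences converges in $L^2(\Omega)$. Thus $u:=-\operatorname{div}\sigma\in L^2(\Omega)$, and $y=S(u)$ by (3.1).

*Step 3 (scales at which a layer is stiff).* Put $t_k:=a_k\varrho_k^{-\kappa/2}$, so that $t_k\to0$. Let $z:=z_{t_k}(\ell)$ and $\xi:=\nabla y+t_k\nabla z$. On $Q_k$, we have $n_1\ge\theta_k/2$. Comparing $\xi$ with the unit vectors $n$ and $(-n_1,n_2)$ gives

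$$
|\xi|-n\cdot\xi\ge\max(0,-2n_1\xi_1)\ge-\theta_k\varphi(x_1)\,(a_k+t_k\partial_1z).
$$

We integrate over $Q_k$, integrate by parts in $x_1$, and use $\Delta_{t_k}(z)\le\|\ell\|_{-1}^2$. This yields

$$
\frac1{H_k}\int_{Q_k}\varphi'(x_1)\,z\le\frac{2a_k}{t_k}+\frac{t_k\|\ell\|_{-1}^2}{\alpha\theta_kH_k}\le C\varrho_k^{\kappa/2}.
$$

Since $I_k\subset(0,2^{1-k})$, the left-hand side differs from $\ell(z)$ by at most $C2^{-k/2}\|\nabla z\|$. Therefore

$$
\limsup_k\ell(z_{t_k}(\ell))\le0.
\tag{4.7}
$$

*Step 4 (scales at which no layer is stiff).* Now let $t=a_k$, and define

$$
c_k(x_2):=\sum_{i\le k}\theta_i^{-1}\,|I_i\cap(-\infty,x_2)|,\qquad w_k(x):=\varphi'\big(x_1+c_k(x_2)\big)\,\chi(3x_2/2).
$$

By (4.4), $H_i/\theta_i\le\varrho_i^{\gamma-\nu-\kappa}\le2^{-i}$. Hence $0\le c_k\le1$, the support of $w_k$ lies in $(-2,2)\times(-4/3,4/3)$, and $\ell(w_k)=\int(\varphi')^2$.

Fix $\varepsilon\in(0,1)$ with $\varepsilon\|\varphi''\|_\infty\le1$. We split $\Delta_t(\varepsilon w_k)$ into three parts.

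- Outside $\bigcup_iQ_i$, we have $|\nabla w_k|\le C$ and $r\ge m(x_2)^\mu/2$ on the support of $w_k$. By (4.3) and (4.5), this part is at most $C\varepsilon^2$.
- On $Q_i$ with $i\le k$, we have $\nabla w_k=a_i^{-1}\varphi''(x_1+c_k)\nabla y$. Since $t\le a_i$, the vector $\nabla y+t\varepsilon\nabla w_k$ is a nonnegative multiple of $\nabla y$. The term $\alpha|\cdot|$ therefore contributes zero. By (4.3), the other terms contribute at most $C\varepsilon^2H_i\theta_i^{-2}\varrho_i^{\gamma-1}=C\varepsilon^2\varrho_i^{\gamma-\nu-\kappa}\le C\varepsilon^22^{-i}$.
- On $Q_i$ with $i>k$, we have $|\nabla w_k|\le C$. Since $\Phi$ is locally Lipschitz, these layers together contribute at most $Ct^{-1}\sum_{i>k}H_i\le C2^{-k}$.

Thus $\Delta_{a_k}(\varepsilon w_k)\le C(\varepsilon^2+2^{-k})$. For sufficiently small $\varepsilon$, (4.1) gives

$$
\liminf_k\ell(z_{a_k}(\ell))\ge\varepsilon\int(\varphi')^2-C\varepsilon^2>0.
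\tag{4.8}
$$

By (4.2), the gap between (4.7) and (4.8) persists when the direction $\ell$ is replaced by a function $h\in C_c^\infty(\Omega)$ that is close enough to $\ell$ in $H^{-1}(\Omega)$. For such an $h$, the numbers $\ell(z_t(h))$ do not converge. ∎

### 4.3. Higher dimensions

For $d\ge3$, two rigid zones that touch at a point can still move independently. An arbitrarily small change of the load can then join them.

**Proposition 4.4** (dimension at least three). *If $d\ge3$, then $S:L^2(\Omega)\to H_0^1(\Omega)$ is not of class $C^1$, for any $\alpha\ge0$, $\beta>0$, and $\gamma\in(0,1)$.*

*Proof.* Fix an integer $N$ with $(N-1)\gamma>1$. For $x\ne0$ and $\varepsilon\ge0$, put

$$
\rho:=|x|,\quad c:=x_d/\rho,\quad q:=c-\rho,\quad v:=\rho^{1/N}\big(\tfrac14-q^2\big),\quad y_\varepsilon:=(v-\varepsilon)_+^N.
$$

On $E:=\{|q|\le2/3\}\subset B_2(0)$, we have $|D^iv|\le C\rho^{1/N-i}$ for $i=0,1,2$, and

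$$
|\nabla v|^2=\rho^{2/N-2}\,\Theta,\qquad\Theta:=\Big(\tfrac1N\big(\tfrac14-q^2\big)+2q\rho\Big)^2+4(1-c^2)q^2.
$$

Consider $\Theta$ on the compact set of pairs $(\rho,c)$ with $\rho\ge0$, $|c|\le1$, and $|q|\le2/3$. It vanishes only if $c=1$ and $(2+1/N)q^2-2q-1/(4N)=0$. This equation has exactly one root in $[-2/3,2/3]$, which is simple and nonzero. The root determines a point $x_*\ne0$ on the $x_d$-axis, and $\Theta\ge C^{-1}|x-x_*|^2$ on $E$. Consequently,

$$
\frac{|D^2v|}{|\nabla v|}\le\frac C{|x|\,|x-x_*|}\quad\text{on }E.
$$

With $\chi$ as in subsection 4.2, set

$$
\lambda:=\chi(3q)\frac{\nabla v}{|\nabla v|},\qquad\sigma_\varepsilon:=\nabla y_\varepsilon+\beta P(\nabla y_\varepsilon)+\alpha\lambda,
$$

where $\lambda:=0$ outside $E$. The fields $\nabla y_\varepsilon$ and $P(\nabla y_\varepsilon)$ have the form

$$
N^\vartheta(v-\varepsilon)_+^{(N-1)\vartheta}\,|\nabla v|^{\vartheta-1}\nabla v,\qquad\vartheta\in\{1,\gamma\}.
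$$

Since $(N-1)\vartheta>1$ and $(v-\varepsilon)_+\le\rho^{1/N}$, the fields $\sigma_\varepsilon$ are uniformly bounded and of class $C^1$ outside $\{0,x_*\}$. The estimates for $v$ give $|D\sigma_\varepsilon|\le C|x|^{-1}|x-x_*|^{-1}$, uniformly in $\varepsilon$. This bound is square integrable because $d\ge3$, so $\sigma_\varepsilon\in H^1(\Omega)^d$. By dominated convergence, $u_\varepsilon:=-\operatorname{div}\sigma_\varepsilon\to u_0$ in $L^2(\Omega)$. By (3.1), $y_\varepsilon=S(u_\varepsilon)$.

Let $U_\pm:=\{\pm c>3/4,\ 0<\rho<1/4\}$, and let $\ell(z)$ be the mean of $z$ over $U_+$ minus its mean over $U_-$. For small $\varepsilon>0$, the function $y_\varepsilon$ vanishes on the connected open set $U_+\cup U_-\cup B_{\varepsilon^N}(0)$. This verifies the first condition of Lemma 4.1.

For the second, take $w:=\min(1,(2q+1/2)_+)\in H_0^1(\Omega)$. Then $\ell(w)=1$. The gradient of $w$ vanishes outside $\{|q|\le1/4\}$. On that set, $|\nabla w|\le C/|x|$ and $|\nabla y_0|\ge C^{-1}|x-x_*|$. The required integral is thus bounded by $C\int_{B_2(0)}|x|^{-2}|x-x_*|^{-1}<\infty$. ∎

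Theorems 3.5 and 4.3 and Propositions 4.2 and 4.4 together prove Theorem 1.2.

## 5. Consequences for the optimal control of Casson fluids

We return to (2.1) in the setting of section 2. Let $\mathcal H:=L^2(\Omega)\times\mathbb R$, and let $\Pi$ be the projection of $\mathcal H$ onto $U_{ad}$. A point $v\in U_{ad}$ is *stationary* if $v=\Pi(v-\omega^{-1}\nabla\mathcal J(v))$.

**Theorem 5.1** (adjoint calculus). *The objective $\mathcal J$ is continuously Fréchet differentiable on $L^2(\Omega)\times(0,\infty)$, with*

$$
\nabla\mathcal J(u,\alpha)=\omega\,(u,\alpha)+\mathcal G(u,\alpha),\qquad\mathcal G(u,\alpha):=\Big(p,\ -\int_{\Omega_+}\big(1+\sqrt{r/\alpha}\big)\,n\cdot\nabla p\Big).
$$

*Here $y=S(u,\alpha,2\sqrt\alpha)$, and $p\in W$ is the unique solution of*

$$
\int_{\Omega_+}A\nabla p\cdot\nabla w=\int_\Omega(y-y_D)\,w\qquad\forall w\in W.
\tag{5.1}
$$

*The map $\mathcal G$ sends weakly convergent sequences in $U_{ad}$ to strongly convergent sequences in $\mathcal H$. At every stationary point, and so at every local minimizer of* (2.1), *we have $u=-p/\omega\in H_0^1(\Omega)$ and $\nabla u=0$ a.e. in the rigid zone.*

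*Proof.* Apply Theorem 3.5 and the chain rule. A variation $a$ of $\alpha$ induces the variation $b=a/\sqrt\alpha$ of $\beta$. Testing (3.9) with $p$ and (5.1) with $\delta$ gives the formula for the gradient.

The vector $\mathcal G(u,\alpha)$ is the adjoint of the derivative of $(u,\alpha)\mapsto y$, applied to $y-y_D$. Its continuity property therefore follows from (3.2) and the last assertion of Theorem 3.5. Stationarity implies $\omega u+p=0$, and $p\in W$. ∎

The finite-dimensional convergence theorem [5, Theorem 5.6] now has a counterpart in function space.

**Algorithm 5.2** (projected gradient directions). Choose $v_0\in U_{ad}$. For $i=0,1,2,\dots$:

1. Solve (V) and (5.1) at $v_i$, and set $e_i:=\Pi(v_i-\omega^{-1}\nabla\mathcal J(v_i))-v_i$.
2. Let $t_i$ be the largest of the numbers $1,\frac12,\frac14,\dots$ with $\mathcal J(v_i+t_ie_i)\le\mathcal J(v_i)-\frac\omega2t_i\|e_i\|_{\mathcal H}^2$.
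3. Set $v_{i+1}:=v_i+t_ie_i$.

**Theorem 5.3** (strong subsequential convergence). *Algorithm 5.2 is well defined. Its iterates form a relatively compact subset of $\mathcal H$, and every accumulation point is stationary for* (2.1).

*Proof.* The projection inequality gives $(\nabla\mathcal J(v_i),e_i)_{\mathcal H}\le-\omega\|e_i\|_{\mathcal H}^2$, so the line search terminates. The values $\mathcal J(v_i)$ decrease. Hence $\{v_i\}$ is bounded and $\sum_it_i\|e_i\|_{\mathcal H}^2<\infty$.

By Theorem 5.1 and weak compactness, $\mathcal G$ is uniformly continuous on bounded subsets of $U_{ad}$ and maps them to relatively compact sets. In particular, $\{e_i\}$ is bounded. Uniform continuity implies that, for every $\varepsilon>0$, the step sizes are bounded away from zero on the indices with $\|e_i\|_{\mathcal H}\ge\varepsilon$. Therefore $e_i\to0$. Both assertions now follow from the identity $v_i=\Pi(-\omega^{-1}\mathcal G(v_i))-e_i$. ∎

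**Remark 5.4.**

1. Propositions 4.2 and 4.4 exclude continuous differentiability. They do not decide whether $S$ is differentiable at every point in those cases.
2. Simple connectivity is used only to obtain the stream functions in Step 2 of the proof of Theorem 3.5. The counterexamples do not need it. We do not treat the positive result on multiply connected cross-sections, or energies without the quadratic term.
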